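# Beyond Reweighting: Drift-Free Losses for Linear Routers in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can route queries by learning to predict which client a sample comes from. Each client holds only one label for this task, and the guarantee for FedDRM contains an error floor caused by client drift. We determine how far a change of loss can improve this guarantee, assuming a fixed bounded embedding, a correct density ratio model, and full-batch federated averaging with full participation and no weight decay. For any client proportions, we construct an exponential loss under which the population drifts cancel exactly at the true router, for every step size and number of local steps. This removes the floor. We then prove a converse: every other smooth calibrated loss has a floor on some three-point model, for all sufficiently short local runs of two or more steps. Up to scale and additive constants, $m$ equally sized clients admit exactly one drift-free loss when $m\le3$, and exactly $m+1$ when $m\ge4$. These losses have a statistical price. For two equally sized clients, we find the exact worst-case frontier between first-order drift and asymptotic variance.

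## 1 Introduction

Federated learning (FL) lets institutions such as hospitals train models together while keeping their records on site. Wang et al. (2026a) proposed that the server should also direct each new patient to the hospital whose data match that patient best. Their method, FedDRM, links the clients through a density ratio model (DRM). It fits a softmax router by minimizing cross-entropy with federated averaging (FedAvg; McMahan et al., 2017). Later work extends the idea to latent subpopulations (Wang et al., 2026b) and decentralized referral (Ma et al., 2026).

The main difficulty is that all samples at hospital $i$ carry the label $i$. Local training therefore pulls the router toward sending everyone there. For a fixed embedding, Theorem 2.5 of Wang et al. (2026a) bounds the squared parameter error by a term of order $1/N$ plus

$$
\frac{\eta^2E^2\bar G^2}{1-(1-\eta\mu)^E}. \tag{1}
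$$

Here $N$ is the total sample size, $\eta$ the step size, $E$ the number of local steps, $\mu$ a strong convexity constant, and $\bar G$ the disagreement between client gradients. Neither more data nor more rounds reduces (1). FedDRM responds by down-weighting the router's loss, which for a fixed embedding amounts to a smaller step size. This suggests changing the shape of the loss:

> *Which losses let FedAvg learn the correct router although every client pulls toward itself, and what do those losses cost?*

Much of the work on client drift takes the objectives as given. One line describes the biased fixed points of FedAvg (Malinovsky et al., 2020; Pathak & Wainwright, 2020; Charles & Konečný, 2021), expands the bias to first order (Mangold et al., 2025), and proves lower bounds over classes of convex objectives (Glasgow et al., 2022; Patel et al., 2026). A second line changes the algorithm, for example by storing control variates (Karimireddy et al., 2020; Mishchenko et al., 2022). A third adapts training to skewed labels, through a server-side regularizer (Yu et al., 2020) or adjusted logits (Zhang et al., 2022). Closest to our work, Wang et al. (2022) observed that the *average* drift at the optimum can be small when individual drifts are large. They showed this empirically and in the many-client limit of a regression model. *To our knowledge, no earlier work finds a classification loss whose drifts cancel exactly with one label per client, or classifies such losses.*

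We address this gap with three contributions, all for a linear router on a fixed embedding under a correct DRM. *First*, we show that a suitably weighted exponential loss makes the true router an exact fixed point of population FedAvg. This gives an error bound without the term (1), using no control variates or extra messages. *Second*, we prove that no other smooth calibrated loss has this property. Each has worst-case error of order at least $\eta E$ when $E\ge2$ and $\eta E$ is small. *Third*, for equally sized clients, we show that removing the drift can increase variance exponentially in the range of the logits. For two such clients we compute the optimal trade-off exactly.

The losses themselves are known. They include the multiclass boosting loss (Zhu et al., 2009) and are Cobb–Douglas losses (Williamson & Cranko, 2023) composed with a softmax. The binary case corresponds to the geometric bridge of Meng & Wong (1996), and Liu et al. (2022) use it to improve the conditioning of noise-contrastive estimation. Our results concern their behavior under local training.

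## 2 Drift-Free Training of the Router

### 2.1 The router and its losses

There are $m\ge2$ clients. Client $i$ holds $n_i=w_iN$ independent samples of an embedded feature $x\in\mathbb R^d$ with law $P_i$. The proportions $w_i>0$ are fixed. Write $z=(1,x)$. A router is a matrix $\zeta\in\mathbb R^{m\times(d+1)}$ with rows $(\gamma_i,\xi_i)$. It sends $x$ to the client with the largest logit in $f=\zeta z$. The DRM states that

$$
w_i\,dP_i=\exp\{(\zeta^*z)_i\}\,d\nu,\qquad i\in[m], \tag{2}
$$

for an unspecified measure $\nu$. We normalize all routers, including $\zeta^*$, to have zero column sums. The model is **regular** if the support of $\nu$ is bounded and lies in no affine hyperplane. Unmarked norms are Euclidean or Frobenius.

A loss is a collection $L=(L_1,\dots,L_m)$ of $C^2$ functions on $\mathbb R^m$ that are unchanged when a constant is added to all logits. We call it **calibrated** if, for every $f$,

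$$
\sum_i e^{f_i}\nabla L_i(f)=0,\qquad M(f):=\sum_i e^{f_i}\nabla^2L_i(f)\ \text{ is positive definite on }\mathbf 1^\perp. \tag{3}
$$

In words, the true logits are a nondegenerate local minimum of the conditional risk. We require neither convexity nor symmetry among clients. Cross-entropy and its positive multiples are calibrated.

Client $i$ has population objective $\ell_i(\zeta)=\mathbb E_{P_i}L_i(\zeta z)$. In one round, every client takes $E$ full gradient steps of size $\eta$ from the current router, and the server averages the results with weights $w_i$. Let $\Phi$ denote this map, and let $\widehat\Phi$ denote its version with sample averages. This is the router part of the setting of (1), without weight decay.

### 2.2 A loss whose drifts cancel

Call a probability vector $c$ with positive entries **balanced** if

$$
c_i\|c-e_i\|^2=\kappa w_i\quad\text{for all }i \tag{4}
$$

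and some $\kappa$. Summing over $i$ shows that $\kappa=1-\|c\|^2$.

**Lemma 2.1.** *A balanced vector exists for every $w$. For equal client sizes, the uniform vector is balanced. It is the only one when $m\le3$. When $m\ge4$, there are exactly $m$ others, namely the permutations of*

$$
\Big(\frac{m-2}{m},\ \frac{2}{m(m-1)},\ \dots,\ \frac{2}{m(m-1)}\Big).
$$

See App. A for the proof. For balanced $c$, define the **balanced exponential loss**

$$
\boxed{\,L^c_i(f)=c_i\exp(c^\top f-f_i).\,} \tag{5}
$$

It is calibrated, with $M(f)=e^{c^\top f}Q_c$ and $Q_c=\operatorname{diag}(c)-cc^\top$.

**Theorem 2.2 (No error floor).** *Consider a regular DRM and the loss (5).*

*(a) For every $\eta>0$ and every $E\ge1$, $\Phi(\zeta^*)=\zeta^*$.*

*(b) Fix $r,a>0$. There are $\eta_0,\mu,C>0$, depending only on the model, $c$, $r$ and $a$, with the following property. Let $\eta\le\eta_0$, $\eta E\le a$, $\varepsilon\in(0,1)$ and $N\ge C/\varepsilon$. With probability at least $1-\varepsilon$, the iterates of $\widehat\Phi$ from any start with $\|\zeta^{(0)}-\zeta^*\|\le r$ satisfy*

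$$
\|\zeta^{(T)}-\zeta^*\|\le e^{-\mu\eta ET}\|\zeta^{(0)}-\zeta^*\|+\frac{C}{\sqrt{\varepsilon N}}\qquad\text{for all }T.
$$

The proof is in App. B. The bound (1) also assumes that $\eta E$ is bounded.

The mechanism is easiest to see for two equally sized hospitals with densities $p_1,p_2$. If the logit difference has error $h(x)$, their objectives are the same multiple of

$$
\int\sqrt{p_1p_2}\;e^{-h/2}\qquad\text{and}\qquad\int\sqrt{p_1p_2}\;e^{h/2}.
$$

These are mirror images about the truth, although neither hospital knows where the truth is. Their local trajectories are mirror images too. In general, client $i$ moves along $c-e_i$, and (4) makes all clients follow the same recursion along their own directions.

**Remark 2.3 (Benefit of local steps).** A variant benefits from arbitrarily long local runs. Take equal sizes and uniform $c$. Let the clients descend $\log\ell_i$ in the slopes $\xi$, and let the server multiply the averaged update by $m-1$. In place of bounded support, suppose that every exponential tilt of $P_1$ exists and has covariance between $\mu I$ and $\bar\mu I$, with $\mu>0$. For $\eta\le1/\bar\mu$ and every $E$, the population iterates satisfy

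$$
\|\xi^{(T)}-\xi^*\|\le(1-\eta\mu/2)^{ET}\|\xi^{(0)}-\xi^*\|.
$$

See App. B.3 for the proof.

### 2.3 Every other loss has an error floor

Calibrated losses form an infinite-dimensional family, so one might hope to remove the drift while staying close to cross-entropy. The next result shows that (5) is the only choice.

**Theorem 2.4 (Lower bound).** *Fix $w$ and a calibrated loss $L$. Suppose that $L$ is not of the form $L_i=hL_i^c+\mathrm{const}_i$ with $h>0$ and $c$ balanced. Then there are a regular DRM supported on three points of $\{0,1\}^2$ and constants $a,C_0>0$ with the following property. Whenever $E\ge2$ and $\eta E\le a$, the iterates of $\Phi$ from every start satisfy*

$$
\limsup_{T\to\infty}\|\zeta^{(T)}-\zeta^*\|\ge C_0\,\eta E.
$$

*For each such fixed $(\eta,E)$, the same holds for $\widehat\Phi$ with probability tending to one as $N\to\infty$.*

See App. C for the proof. Together with Theorem 2.2, this classifies the calibrated losses that keep the true router fixed on all regular models. Lemma 2.1 counts them for equal sizes. The proof also shows that a loss which cancels the leading term of the drift on all three-point models cancels the entire drift on all regular models.

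**Remark 2.5 (Trained embeddings).** No loss is drift-free for all smooth nonlinear parametrizations. Suppose that a scalar parameter $\tau$ has true value zero and that $\partial_\tau\ell_i\ne0$ there for some client. Replacing $\tau$ by $\tau+s\tau^2/2$ adds $s\sum_iw_i(\partial_\tau\ell_i)^2$ to the $\tau$-coordinate of the vector $b$ in Lemma C.1. That lemma then gives a floor for all but at most one $s$.

### 2.4 The trade-off between drift and variance

Cross-entropy arises from the empirical likelihood and is efficient under the DRM (Qin, 1998). We now measure how much efficiency must be lost to reduce the drift.

Take two equally sized clients, and let $\theta$ be the first row of $\zeta$ minus the second. In these coordinates, let $g_i$ and $H_i$ be the gradient and Hessian of $\ell_i$ at $\theta^*$. Put

$$
g=g_2=-g_1,\qquad H=\tfrac12(H_1+H_2),\qquad b=\tfrac12(H_1g_1+H_2g_2).
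$$

For fixed $E$ and $\eta\to0$, the fixed point of $\Phi$ near the truth is

$$
\theta^*+\eta(E-1)H^{-1}b+o(\eta). \tag{6}
$$

This is the expansion of Mangold et al. (2025) in our coordinates.

Fix $\Delta>0$. Consider all regular DRMs, in any dimension, whose log density ratio is bounded by $\Delta$ in absolute value. We define two worst-case quantities over these models.

- **Drift coefficient.** $B(L)$ is the supremum of $\|H^{-1}b\|_H/\|g\|_H$, where $\|u\|_H^2=u^\top Hu$. It measures first-order bias per unit of local movement.
- **Variance inflation.** $V(L)$ is the supremum, also over linear combinations of the slopes, of a ratio of asymptotic variances. The numerator is that of the consistent local minimizer of the pooled loss $L$. The denominator is that of pooled cross-entropy.

Rescaling $L$ changes neither quantity, so the reweighting in FedDRM affects neither.

**Theorem 2.6 (Exact frontier).** *For two equally sized clients and every $\beta\ge0$,*

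$$
\min\{V(L):L\text{ calibrated},\ B(L)\le\beta\}
=\cosh^2\!\Big(\frac14\int_0^\Delta\big\{\tanh(t/2)-\beta\big\}_+\,dt\Big).
$$

*For $\beta<1$, one loss attains the minimum for all $\Delta$. It equals cross-entropy when $|f_1-f_2|\le2\operatorname{artanh}\beta$, and its derivatives continue exponentially outside that interval.*

Cross-entropy has $B=\tanh(\Delta/2)$ and $V=1$. The exponential loss has $B=0$ and $V\sim e^{\Delta/2}/8$ as $\Delta\to\infty$. The exponential price persists with more clients.

**Proposition 2.7.** *Take $m$ equally sized clients, a balanced $c$, and $\Delta>0$. There is a regular DRM whose logits differ by at most $\Delta$ at each support point, on which some linear combination of the slopes has pooled asymptotic variance under $L^c$ at least $e^{(1-1/m)\Delta}/8$ times that under cross-entropy.*

Both proofs are in App. D.

## 3 Illustration with Two Hospitals

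Tab. 1 evaluates the formula in Theorem 2.6. These are worst-case values, not experimental results.

**Table 1: Smallest variance inflation at a given drift coefficient.**

| Bound on log density ratio | $\beta=0$ | $\beta=0.25$ | $\beta=0.5$ | $\beta=0.75$ | $B$ of cross-entropy |
|---|---|---|---|---|---|
| $\Delta=2$ | 1.05 | 1.01 | 1.00 | 1.00 | 0.76 |
| $\Delta=4$ | 1.51 | 1.19 | 1.05 | 1.01 | 0.96 |
| $\Delta=8$ | 7.34 | 3.12 | 1.61 | 1.10 | 1.00 |
| $\Delta=16$ | 373 | 52.5 | 8.29 | 1.82 | 1.00 |

**Moderate shift.** If no patient profile is more than $e^2\approx7.4$ times as common at one hospital as at the other, the drift-free loss costs at most 5% in asymptotic variance.

**Severe shift.** For fixed $\beta<1$, the smallest inflation is $\exp\{(1-\beta)\Delta/2+O(1)\}$ as $\Delta\to\infty$. Reducing the drift coefficient of cross-entropy by any fixed fraction therefore has an exponential worst-case cost.

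## 4 Conclusion

For a linear router under a regular DRM, balanced exponential losses remove the error floor of FedAvg, and no other calibrated loss does so on every model. For two equally sized clients, we also determined the exact variance cost of reducing first-order drift. The results assume full gradients and full participation, and the lower bounds do not restrict algorithms that use control variates. The exact frontier for three or more clients remains open.

## A Balanced Vectors

**Existence.** Relabel so that $w_1$ is largest, and let $s_0\in(0,2)$ solve $s^2=8(2-s)w_1$. For $s\in[s_0,2]$, the equation

$$
2c_i^2-sc_i+(2-s)w_i=0 \tag{7}
$$

has the real roots $c_i^\pm(s)=\{s\pm\sqrt{s^2-8(2-s)w_i}\}/4$. They are positive when $s<2$. Suppose that some choice of roots with $s<2$ sums to one. Summing (7) gives $s=1+\|c\|^2$, and (7) then becomes (4).

To find such a choice, put $F^\pm=c_1^\pm+c_2^++\sum_{j\ge3}c_j^-$. These functions are continuous, $F^-(s_0)=F^+(s_0)$, and $F^+(2)=2$. At $s=2-\epsilon$, we have $c_i^-=\epsilon w_i/2+O(\epsilon^2)$ and $c_2^+=s/2-c_2^-$. Hence, for small $\epsilon>0$,

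$$
F^-(2-\epsilon)=1-\epsilon w_2+O(\epsilon^2)<1.
$$

Follow $F^-$ from $2-\epsilon$ down to $s_0$, and then $F^+$ up to $2$. The intermediate value theorem gives the value one at some $s<2$.

**Equal sizes.** The uniform vector satisfies (4). The entries of any other balanced vector solve the same quadratic (7), with $s=1+\|c\|^2$. They therefore take two values $\alpha\ne\alpha'$, with multiplicities $k+k'=m$. The sum and product of the roots give

$$
\alpha+\alpha'+m\alpha\alpha'=1=k\alpha+k'\alpha',
\qquad\text{so}\qquad
\frac{k-1}{\alpha'}+\frac{k'-1}{\alpha}=m.
$$

Since $1/\alpha>k$ and $1/\alpha'>k'$, this is impossible when $k,k'\ge2$. We may thus take $k=1$, which forces $\alpha=(m-2)/m$ and $\alpha'=2/\{m(m-1)\}$. These values are positive and distinct exactly when $m\ge4$.

Conversely, they satisfy $\alpha+\alpha'+m\alpha\alpha'=1$. They are therefore the roots of (7) for $s=2(\alpha+\alpha')<2$, and the resulting probability vector is balanced. ∎

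## B Convergence without an Error Floor

### B.1 Exact cancellation

Write $\delta=\zeta-\zeta^*$ and $v_i=c-e_i$, and define

$$
Z(y)=\int\exp(c^\top\zeta^*z+y^\top z)\,d\nu.
$$

By (2), (4) and (5),

$$
\ell_i(\zeta^*+\delta)=\frac{c_i}{w_i}Z(\delta^\top v_i),\qquad
\nabla\ell_i(\zeta^*+\delta)=\frac{\kappa}{\|v_i\|^2}\,v_i\nabla Z(\delta^\top v_i)^\top.
$$

A local step thus changes $y=\delta^\top v_i$ to $y-\eta\kappa\nabla Z(y)$. This rule is the same for every client. Let $\Psi$ be its $E$-fold iterate, and let $\Pi_i=v_iv_i^\top/\|v_i\|^2$. Client $i$ returns a router with error

$$
(I-\Pi_i)\delta+\frac{v_i\Psi(\delta^\top v_i)^\top}{\|v_i\|^2}. \tag{8}
$$

Setting $\delta=0$ and using $w_i/\|v_i\|^2=c_i/\kappa$ gives

$$
\Phi(\zeta^*)-\zeta^*=\kappa^{-1}\Big(\sum_ic_iv_i\Big)\Psi(0)^\top=0.
$$

This proves Theorem 2.2(a). ∎

### B.2 Finite samples

Define

$$
\widehat Z_i(y)=\frac1{n_i}\sum_jw_i\exp(v_i^\top\zeta^*z_{ij}+y^\top z_{ij}).
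$$

Then $\mathbb E\widehat Z_i=Z$. The empirical local update is (8) with $\Psi$ replaced by the map $\widehat\Psi_i$ built from $\widehat Z_i$. All constants below are deterministic.

**Bounded trajectories.** Let $R$ bound $\|z\|$ on the support. Each $F\in\{Z,\widehat Z_1,\dots,\widehat Z_m\}$ satisfies

$$
\|\nabla F\|\le RF,\qquad 0\preceq\nabla^2F\preceq R^2F\,I,\qquad F(y+u)\le e^{R\|u\|}F(y).
$$

If $\|\delta\|\le r$, then $\delta^\top v_i$ lies in the ball $\mathcal B_0$ of radius $2r$ about zero. Choose a constant $A$ that bounds every $F$ on $\mathcal B_0$, and set $\eta_0=1/(2R^2A)$.

A step from a point with $F\le A$ has length at most $\eta RA\le1/(2R)$. Along it, $F\le2A$ and $\nabla^2F\preceq I/\eta$, so the step does not increase $F$. By induction, all local iterates started in $\mathcal B_0$ satisfy $F\le A$. They stay in the ball $\mathcal B_1$ of radius $2r+aRA$.

**Contraction.** Each matrix $\mathbb E_{P_i}zz^\top$ is positive definite by regularity. By Chebyshev's inequality, with probability at least $1-C_1/N$ every sample second-moment matrix is at least half its expectation. On this event, $\kappa\nabla^2\widehat Z_i\succeq\mu_1I$ on $\mathcal B_1$ for a constant $\mu_1>0$.

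The Jacobian of $\widehat\Psi_i$ at a point of $\mathcal B_0$ is then a product of $E$ symmetric matrices with eigenvalues in $[0,1-\eta\mu_1]$. So $\widehat\Psi_i$ is $q$-Lipschitz on $\mathcal B_0$, with $q=e^{-\mu_1\eta E}$. The two terms of (8) are orthogonal. For two starts in $\{\|\delta\|\le r\}$ that differ by $D$, the squared distance between the outputs of client $i$ is therefore at most

$$
\|D\|^2-(1-q^2)\|\Pi_iD\|^2.
$$

The $v_i$ span $\mathbf 1^\perp$, so $\sum_iw_i\|\Pi_iD\|^2\ge\sigma\|D\|^2$ for some $\sigma\in(0,1]$. By convexity of the squared norm, $\widehat\Phi$ has Lipschitz constant at most

$$
\sqrt{1-\sigma(1-q^2)}\le1-\mu\eta E,\qquad \mu:=\frac{\sigma(1-e^{-2\mu_1a})}{2a},
$$

on this ball. The last inequality uses $\eta E\le a$ and the concavity of $1-e^{-t}$.

**Statistical error.** Let $y_t$ and $\hat y_t$ be the local iterates from zero for $Z$ and $\widehat Z_i$. If $K$ bounds the Hessians on $\mathcal B_1$, then

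$$
\|\hat y_{t+1}-y_{t+1}\|\le(1+\eta K)\|\hat y_t-y_t\|+\eta\|\nabla\widehat Z_i(y_t)-\nabla Z(y_t)\|.
$$

The point $y_t$ is deterministic, so the last norm has second moment $O(1/N)$, uniformly in $t\le E$. Since $(1+\eta K)^E\le e^{aK}$, Minkowski's inequality gives

$$
\mathbb E\|\widehat\Psi_i(0)-\Psi(0)\|^2\le C_2\eta^2E^2/N.
$$

By (8), part (a) and Markov's inequality, with probability at least $1-\varepsilon/2$,

$$
\|\widehat\Phi(\zeta^*)-\zeta^*\|\le\mu\eta E\,\rho,\qquad \rho:=C_3/\sqrt{\varepsilon N}.
$$

Choose $C\ge C_3$ so that $N\ge C/\varepsilon$ implies $C_1/N\le\varepsilon/2$ and $\rho\le r$. On the intersection of the two events, the ball $\{\|\delta\|\le r\}$ is invariant and

$$
\|\delta^{(T+1)}\|\le(1-\mu\eta E)\|\delta^{(T)}\|+\mu\eta E\rho.
$$

Iterating proves Theorem 2.2(b). ∎

### B.3 Derivation of Remark 2.3

The intercepts contribute only an additive term to $\log\ell_i$. Restrict $Z$ to the slope coordinates. Then $\nabla^2\log Z$ is the covariance of an exponential tilt of $P_1$.

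Since $c$ is uniform and the column sums vanish, the slope part of $\delta^\top v_i$ is $y_i=\xi_i^*-\xi_i$. Also $\|v_i\|^2=\kappa=1-1/m\ge1/2$. A local step is $y\mapsto y-\eta\kappa\nabla\log Z(y)$. Its $E$-fold iterate $\Psi$ is $q$-Lipschitz, with $q=(1-\eta\mu/2)^E$.

With the factor $m-1$, the server adds $\sum_iv_i\{\Psi(y_i)-y_i\}^\top$ to the slopes. As $\sum_iy_i=0$, the new errors are $y_j'=\Psi(y_j)-m^{-1}\sum_i\Psi(y_i)$. The mean minimizes the sum of squared deviations, so

$$
\sum_j\|y_j'\|^2\le\sum_j\|\Psi(y_j)-\Psi(0)\|^2\le q^2\sum_j\|y_j\|^2.\qquad∎
$$

## C Classification of Drift-Free Losses

### C.1 A sufficient condition for a floor

The vector $b$ below is the one in the bias expansion of Mangold et al. (2025). We give a direct argument because our local objectives need not be convex.

**Lemma C.1.** *Let $\ell_1,\dots,\ell_m$ be $C^2$, with gradients $g_i$ and Hessians $H_i$ at $\zeta^*$. Suppose that $\sum_iw_ig_i=0$ and $b:=\sum_iw_iH_ig_i\ne0$. Then there are $a,C_0>0$ such that, for $E\ge2$ and $\eta E\le a$, no trajectory of $\Phi$ eventually stays within distance $C_0\eta E$ of $\zeta^*$.*

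*Proof.* As $\eta E\to0$, the $t$-th local iterate from $\zeta^*$ is $\zeta^*-\eta tg_i+O(\eta^2E^2)$, uniformly in $t\le E$. The gradient there is $g_i-\eta tH_ig_i+o(\eta E)$. Summing over steps and clients gives

$$
\Phi(\zeta^*)-\zeta^*=\tfrac12\eta^2E(E-1)\,b+o(\eta^2E^2). \tag{9}
$$

Let $K$ bound the Hessians within distance two of $\zeta^*$. For small $\eta E$, local trajectories started within distance one stay in that region. On the smaller ball, $\Phi-\mathrm{id}$ thus has Lipschitz constant at most $(1+\eta K)^E-1\le2K\eta E$.

Put $C_0=\|b\|/(16K)$, and note that $E(E-1)/2\ge E^2/4$. For $\|\zeta-\zeta^*\|\le C_0\eta E$ and small $\eta E$,

$$
\langle\Phi(\zeta)-\zeta,b\rangle\ge\Big(\frac14-\frac18-o(1)\Big)\eta^2E^2\|b\|^2\ge\frac{\eta^2E^2\|b\|^2}{16}. \tag{10}
$$

Each round begun in this ball advances a fixed positive distance along $b$. The trajectory must therefore leave it. ∎

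On a finitely supported model, the empirical frequencies converge. For fixed $(\eta,E)$, $\widehat\Phi$ then converges to $\Phi$ uniformly on the ball, in probability. So (10) holds for $\widehat\Phi$ with half the margin, with probability tending to one.

To prove Theorem 2.4, it remains to show the following: if $b=0$ on every regular model supported on three points of $\{0,1\}^2$, then $L$ is a balanced exponential loss up to scale and additive constants.

### C.2 From three-point models to a differential equation

Differentiating the first identity in (3) gives

$$
M_{ij}(f)=-e^{f_i}\partial_jL_i(f). \tag{11}
$$

Thus $M$ is $C^1$ and has zero row sums. It is symmetric by definition. Differentiating (11) gives

$$
e^{f_i}\partial_k\partial_jL_i=\mathbb 1(i=k)M_{ij}-\partial_kM_{ij}. \tag{12}
$$

Equip $m\times m$ matrices with the inner product $\langle A,A'\rangle_w=\sum_{i,j}A_{ij}A'_{ij}/w_i$. Let $J_k$ be the operator that keeps row $k$ and sets the other rows to zero. It is an orthogonal projection. Define

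$$
D_k(f,f')=\big\langle\partial_kM(f)-J_kM(f),\,M(f')\big\rangle_w.
$$

By (2) and (11), row $j$ of $g_i$ is $-w_i^{-1}\int M_{ij}(\zeta^*z')z'^\top d\nu(z')$. The Hessian acts by

$$
H_i\Gamma=w_i^{-1}\int e^{(\zeta^*z)_i}\,\nabla^2L_i(\zeta^*z)\,\Gamma zz^\top d\nu(z).
$$

By (12), row $k$ of $b$ is therefore

$$
\iint D_k(\zeta^*z,\zeta^*z')\,(z^\top z')\,z^\top\,d\nu(z)\,d\nu(z'). \tag{13}
$$

This formula holds for any representation (2). Centering $\zeta^*$ and adjusting $\nu$ changes neither the $P_i$ nor $b$.

Fix arbitrary $f,f'\in\mathbb R^m$. For small $\epsilon>0$, put $f''_i=\log(w_i-\epsilon e^{f_i}-\epsilon e^{f'_i})$. For $s\in\{0,1\}$, give $\nu$-masses $\epsilon,\epsilon,1$ to

$$
z_1=(1,1,0),\qquad z_2=(1,s,1),\qquad z_3=(1,0,0).
$$

These vectors are linearly independent, so some $\zeta^*$ maps them to $f,f',f''$. This defines a regular DRM with proportions $w$. The coefficient of $z_1$ in (13) must vanish, which gives

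$$
2\epsilon D_k(f,f)+(1+s)\epsilon D_k(f,f')+D_k(f,f'')=0.
$$

Subtracting the cases $s=0$ and $s=1$ shows that $D_k(f,f')=0$ for all $k,f,f'$.

Let $\mathcal A$ be the linear span of all the matrices $M(f)$. Let $T_k:\mathcal A\to\mathcal A$ be $J_k$ followed by orthogonal projection onto $\mathcal A$. It is self-adjoint. Since $\partial_kM(f)\in\mathcal A$, the identity $D_k=0$ says that

$$
\partial_kM(f)=T_kM(f). \tag{14}
$$

### C.3 Solving the equation

By (14), $M$ is smooth. Equality of mixed derivatives gives $T_kT_lM(f)=T_lT_kM(f)$ for all $f$, so the $T_k$ commute on $\mathcal A$. Decompose $\mathcal A$ into orthogonal joint eigenspaces, indexed by distinct eigenvalue vectors $c=(c_1,\dots,c_m)$. Solving (14) in each gives the finite sum

$$
M(f)=\sum_c e^{c^\top f}M_c.
$$

Each $M_c$ is nonzero because the $M(f)$ span $\mathcal A$. Like every element of $\mathcal A$, it is symmetric with zero row sums. The eigenvalue relation gives

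$$
\langle J_kM_c,M_{c'}\rangle_w=c_k\langle M_c,M_{c'}\rangle_w. \tag{15}
$$

**The form of each term.** Taking $c'=c$ in (15) gives

$$
\|\text{row }k\text{ of }M_c\|^2=w_kc_k\|M_c\|_w^2. \tag{16}
$$

So $c$ is a probability vector, and its support indexes the nonzero rows and columns of $M_c$. Because the row sums vanish, this support has at least two elements.

The left side of (12) is symmetric in $j$ and $k$. Distinct exponentials are linearly independent, so

$$
\{c_k-\mathbb 1(i=k)\}(M_c)_{ij}=\{c_j-\mathbb 1(i=j)\}(M_c)_{ik}.
$$

Since $c\ne e_i$, row $i$ of $M_c$ equals $a_i(e_i-c)^\top$ for a scalar $a_i$. Symmetry gives $a_ic_j=a_jc_i$. Summing over $j$ gives $a_i=h_cc_i$, where $h_c=\sum_ja_j$. Hence $M_c=h_cQ_c$ with $h_c\ne0$.

**There is only one term.** If $c\ne c'$, then (15) says that row $k$ of $Q_c$ is orthogonal to row $k$ of $Q_{c'}$. Their inner product is

$$
c_kc'_k\Big\{(1-c_k)(1-c'_k)+\sum_{j\ne k}c_jc'_j\Big\},
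$$

and the factor in braces is positive. So distinct eigenvalue vectors have disjoint supports. The indicator vector of any one support is then in the kernel of $M(f)$. By (3), that kernel is spanned by $\mathbf 1$. There is thus a single $c$, it has full support, and $h_c>0$.

Finally, (16) reads $h_c^2c_k^2\|c-e_k\|^2=w_kc_k\|M_c\|_w^2$, so $c$ is balanced. By (11), $\nabla L_i=h_c\nabla L_i^c$ for every $i$. This proves Theorem 2.4. ∎

## D Drift and Variance

### D.1 Binary losses

Write $L_i(f)=l_i(t)$ with $t=f_1-f_2$. By (3), the loss is calibrated exactly when

$$
l_1'(t)=-e^{-t/2}\omega(t),\qquad l_2'(t)=e^{t/2}\omega(t)
$$

for a positive $C^1$ function $\omega$. This is a form of the usual weight representation (Reid & Williamson, 2010). Cross-entropy has $\omega(t)=1/\{2\cosh(t/2)\}$, and the exponential loss has constant $\omega$.

In the integrals below, $t=\theta^{*\top}z$. The model is $dP_1=2e^{t/2}d\nu$ and $dP_2=2e^{-t/2}d\nu$. Direct calculation gives

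$$
g=2\int\omega z\,d\nu,\qquad H=\int\omega zz^\top d\nu,\qquad b=2H'g,\quad\text{where }H'=\int\omega'zz^\top d\nu.
$$

A step of size $\eta$ in $\zeta$ is a step of size $2\eta$ in $\theta$. The map $(\Phi-\mathrm{id})/(2\eta E)$ extends to a $C^1$ function of $(\theta,\eta)$. At $(\theta^*,0)$, its derivative in $\theta$ is $-H$, and its derivative in $\eta$ is $(E-1)b$ by (9). The implicit function theorem gives (6).

### D.2 The drift coefficient

We claim that

$$
B(L)=2\max_{|t|\le\Delta}|\omega'(t)/\omega(t)|. \tag{17}
$$

Call the right side $\beta_0$. Then $-\beta_0H\preceq2H'\preceq\beta_0H$, so $B(L)\le\beta_0$.

For the reverse inequality, fix $|t_0|\le\Delta$. Take the support points $z_1=(1,X)$ and $z_2=(1,0)$, with logit differences $t_1=t_0$ and $t_2=-t_0$. Give each the mass $1/\{4\cosh(t_0/2)\}$. As $z_1,z_2$ form a basis,

$$
\frac{\|H^{-1}b\|_H^2}{\|g\|_H^2}
=\frac{\sum_j\omega(t_j)(g^\top z_j)^2\{2\omega'(t_j)/\omega(t_j)\}^2}{\sum_j\omega(t_j)(g^\top z_j)^2}.
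$$

When $X\to\infty$, $g^\top z_1$ diverges and $g^\top z_2$ stays constant. The ratio tends to $\{2\omega'(t_0)/\omega(t_0)\}^2$, which proves (17).

### D.3 The variance inflation

Put $\chi(t)=2\omega(t)\cosh(t/2)$. Let $\chi_+$ and $\chi_-$ be its maximum and minimum on $[-\Delta,\Delta]$, attained at $t_+$ and $t_-$. We claim that

$$
V(L)=\frac{(\chi_++\chi_-)^2}{4\chi_+\chi_-}=\cosh^2\Big(\frac12\log\frac{\chi_+}{\chi_-}\Big). \tag{18}
$$

With $d\tilde\nu=d\nu/\{2\cosh(t/2)\}$, we have $H=\int\chi zz^\top d\tilde\nu$. Define

$$
S=\int\chi^2zz^\top d\tilde\nu,\qquad \mathcal I=\int zz^\top d\tilde\nu.
$$

The pooled empirical gradient at $\theta^*$ has covariance $(S-gg^\top)/N$. The standard sandwich formula gives the asymptotic covariance $H^{-1}(S-gg^\top)H^{-1}$. Since $H^{-1}g=(2,0,\dots,0)^\top$, the term $gg^\top$ affects only the intercept, as in Prentice & Pyke (1979). For slopes we may therefore use $H^{-1}SH^{-1}$. For cross-entropy, $\chi=1$ and this matrix is $\mathcal I^{-1}$.

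The upper bound in (18) is a matrix Kantorovich inequality (Marshall & Olkin, 1990). To verify it, change coordinates so that $\mathcal I=I$. The inequality $\chi^2\le(\chi_++\chi_-)\chi-\chi_+\chi_-$ gives

$$
H^{-1}SH^{-1}\preceq(\chi_++\chi_-)H^{-1}-\chi_+\chi_-H^{-2}\preceq\frac{(\chi_++\chi_-)^2}{4\chi_+\chi_-}I.
$$

For equality, use two features $(t,x)$, the first being the logit difference itself. Give each of $(t_+,\pm1)$ the $\tilde\nu$-mass $1/\chi_+$, and each of $(t_-,\pm1)$ the mass $1/\chi_-$. Add positive masses at $(\pm\Delta,0)$ so that $\int\sinh(t/2)\,d\nu=0$. Rescale so that $\int e^{\pm t/2}d\nu=1/2$.

This is a regular DRM. By symmetry in $x$, the coefficient of $x$ decouples from the other coefficients. Its variance ratio is

$$
\frac{\int\chi^2x^2d\tilde\nu\,\int x^2d\tilde\nu}{(\int\chi x^2d\tilde\nu)^2}=\frac14(\chi_++\chi_-)\Big(\frac1{\chi_+}+\frac1{\chi_-}\Big),
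$$

which proves (18).

### D.4 Proof of Theorem 2.6

If $B(L)\le\beta$, then (17) gives $(\log\chi)'(t)\ge\frac12\{\tanh(t/2)-\beta\}$ on $[0,\Delta]$. Integrating over the interval on which the right side is positive gives

$$
\log\frac{\chi_+}{\chi_-}\ge\frac12\int_0^\Delta\{\tanh(t/2)-\beta\}_+\,dt. \tag{19}
$$

The lower bound follows from (18).

To attain it, set $\omega(0)=1/2$ and

$$
(\log\omega)'(t)=-\tfrac12\operatorname{sign}(t)\min\{\tanh(|t|/2),\beta\}.
$$

This $\omega$ is positive and $C^1$, and $B(L)\le\beta$. The function $\chi$ is even and nondecreasing on $[0,\infty)$, and (19) is an equality. For $\beta<1$, $\omega$ equals the cross-entropy weight on $|t|\le2\operatorname{artanh}\beta$ and is proportional to $e^{-\beta|t|/2}$ outside. ∎

### D.5 Proof of Proposition 2.7

Choose $i$ with $c_i\le1/m$, and put $p=e^{-c_i\Delta}$. Use features $(u,x)\in\mathbb R^m\times\mathbb R$ with logits $f=-\Delta u$, before centering. The support consists of

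$$
(0,\pm1),\qquad(e_i,\pm p^{-1/2}),\qquad(e_j,0)\ \text{ for }j\ne i.
$$

Give each of the $m+1$ values of $u$ the $\nu$-mass $a=1/\{m(m+e^{-\Delta})\}$, split evenly between signs. Then $\int e^{f_j}d\nu=1/m$ for all $j$, and the model is regular.

By symmetry, the coefficients of $x$ decouple, and every client's gradient in these coefficients has mean zero at the truth. By (11), their Hessian and gradient covariance are

$$
\int x^2M\,d\nu\qquad\text{and}\qquad\int x^2M\operatorname{diag}(e^{-f})M\,d\nu.
$$

For $L^c$, these equal $2aQ_c$ and $aQ_c\{I+p\operatorname{diag}(e^{\Delta e_i})\}Q_c$, where exponentials of vectors are taken entrywise. The matrix $Q_c$ is invertible on $\mathbf 1^\perp$. For $j\ne i$, the contrast $e_i-e_j$ therefore has asymptotic variance at least $pe^\Delta/(4a)$.

For cross-entropy, the two matrices coincide. The points with $u=0$ alone contribute $a(I-\mathbf 1\mathbf 1^\top/m)$, so the same contrast has variance at most $2/a$. The ratio is at least $e^{(1-c_i)\Delta}/8\ge e^{(1-1/m)\Delta}/8$. ∎
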